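\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\dG}{d_{\mathcal G}}

\begin{document}
\title{An Energy-Balance Proof of Convergence for Fair and Personalized Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combining personalized models, a worst-case fairness penalty, and compressed event-triggered messages leads to a nonsmooth, non-convex learning problem in which communication errors feed back into the updates. Tharakan and Fischione proved that their algorithm for this problem, DMFL-SQ, drives the mean squared gradient of the Moreau envelope to zero at rate $\mathcal O(T^{-1/2})$. We give a simpler proof of their theorem, including its explicit constants. The original argument derives a contraction recursion for the communication error, closes it with a moment estimate, and sums it. We replace these three stages by one energy balance over the whole run: communication cannot remove more squared error than the local steps create. Together with the standard Moreau-envelope argument, this reduces the theorem to two scalar quadratic inequalities. The proof also allows arbitrary trigger thresholds and removes the inverse compression parameter from the triggering term.
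\end{abstract}

\section{Introduction}
In personalized federated learning, each client trains its own model and a regularizer couples the models of related clients~\cite{smith}. A penalty on the worst mixture of client losses protects clients that the average loss would neglect~\cite{mohri}. The DMFL-SQ algorithm of Tharakan and Fischione~\cite{tf} combines these ideas on a peer-to-peer network. To save bandwidth, clients hold only approximate copies of their neighbors' models. A client sends a compressed correction when its model has moved far enough from its copy.

The main theorem of that paper~\cite[Theorem~2]{tf} states that these savings affect only lower-order terms of the convergence rate. The obstacle is a feedback loop: inaccurate copies perturb the steps, and the steps make the copies inaccurate. The proof in~\cite{tf} follows this loop round by round and shows that the copy error contracts geometrically, up to forcing terms. The theorem, however, concerns only a time average. This suggests a question: \textbf{\emph{can the average error be bounded without first proving a contraction recursion?}}

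It can. Call the squared copy error the \emph{energy}. Up to the trigger threshold, the energy removed by communication is quadratic in the error. The energy added by a local step is at most twice the error times the step length. Since the run starts with no energy, the total removed is at most the total added, and this bounds the error directly.

\subsection{Related Work}
Davis and Drusvyatskiy~\cite{dd} used the Moreau envelope as a potential for the stochastic subgradient method on weakly convex functions. Jin, Netrapalli, and Jordan~\cite{jnj} applied the argument to minimax problems with an approximate inner maximizer. Our Lemma~\ref{lem:descent} is their argument with a bias term, and we claim no new idea for it. The same argument underlies~\cite[Lemma~4]{tf}. We retain a strong-convexity term that is present in~\cite{dd} and dropped in~\cite{tf}. The resulting factor of two lets us use coarser estimates elsewhere.

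Compressed corrections to model copies appear in CHOCO-SGD~\cite{choco} and, with an event trigger, in SPARQ-SGD~\cite{sparq}. Compression errors are usually controlled by a contraction recursion, obtained from Young's inequality with a parameter tuned to the compressor. Examples are~\cite[Lemma~3]{karimireddy} and the three point compressors of~\cite{3pc}, which also cover triggered messages. This is the route taken in~\cite{tf}. Recent work on compressed agnostic learning~\cite{bai} and compressed decentralized subgradient methods~\cite{zhang} treats other algorithms. We know of no other proof of~\cite[Theorem~2]{tf}.

Balancing supplied against dissipated energy, and closing a feedback loop in a norm on entire signals, are classical ideas in control~\cite{willems,zames}. Both have been used in optimization~\cite{lessard,diging}. Our contribution is to apply them to the compressor and the trigger. Table~\ref{tab:compare} shows what this replaces.

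\begin{table}[h]
\centering
\caption{Comparison of the Two Proofs}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Task} & \textbf{Proof in \cite{tf}} & \textbf{This paper}\\
\hline
Compression and trigger & Contraction by a tuned Young inequality (Lemma 5) & \\
Feedback into the step & Moment bound substituted into the recursion & One energy balance, \eqref{eq:balance}\\
Accumulation over time & Contraction re-established and summed (Lemma 6) & \\
\hline
Noise and stale copies & Conditional descent estimate per round (Lemma 4) & Pathwise sum, then Cauchy--Schwarz\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions and Organization}
\begin{itemize}
\item \textbf{A direct communication bound:} Lemma~\ref{lem:energy} handles compression, triggering, and feedback in one chain of inequalities, with no recursion to solve and no parameter to tune.
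\item \textbf{The theorem at full strength:} Corollary~\ref{cor:tf} is~\cite[Theorem~2]{tf}, with the same stepsize range and the same constants. The only external result we use is the classical formula for the gradient of a Moreau envelope.
\item \textbf{A sharper triggering term:} Theorem~\ref{thm:main} holds for any threshold schedule. Its triggering term is smaller than the one in~\cite{tf} by a factor of at least $2/\omega$, where $\omega$ is the compression parameter.
\end{itemize}
Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix. The PAC-Bayes bound of~\cite{tf} is a separate result and is not treated here.

\section{System Model and Problem Formulation}
\label{sec:model}
There are $n$ clients on an undirected graph $\mathcal G$ with weight matrix $A=[a_{ij}]$. Client $i$ has a model $w_i\in\mathbb R^d$ and an expected loss $F_i$, and $\mathbf w=(w_1,\dots,w_n)$. Fix $\alpha>0$, $\rho\ge0$, and a nonempty compact subset $\Lambda$ of the probability simplex in $\mathbb R^n$. We write the objective of~\cite{tf} as a maximum of smooth functions:
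\begin{equation}
\cL(\mathbf w)=\max_{\lambda\in\Lambda}\cL^\lambda(\mathbf w),\qquad
\cL^\lambda(\mathbf w)=\sum_{i=1}^n(1+\rho\lambda_i)F_i(w_i)+\frac\alpha2\sum_{i<j}a_{ij}\|w_i-w_j\|^2 .
\end{equation}
As in~\cite[Theorem~2]{tf}, we suppose throughout that $\cL^\star=\inf\cL>-\infty$.

\subsection{Assumptions}
In round $t$, the algorithm selects a mixture $\widehat\lambda^t\in\Lambda$ and computes stochastic gradients $g_i^t$ at the current models $w_i^t$. Let $\mathcal F_t$ be the history before that round. Assumptions are numbered as in~\cite{tf}, and each is implied by its counterpart there.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{a:noise}
Conditionally on $(\mathcal F_t,\widehat\lambda^t)$, the vector $g_i^t-\nabla F_i(w_i^t)$ has mean zero and second moment at most $\sigma_i^2$. We put $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.
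\end{assumption}

\begin{assumption}[Weights]\label{a:graph}
The matrix $A$ is symmetric, entrywise nonnegative, and supported on the edges of $\mathcal G$. Its largest row sum is denoted by $\dG$.
\end{assumption}

\begin{assumption}[Compression]\label{a:comp}
For some $\omega\in(0,1]$ and all $v\in\mathbb R^d$, the compressor satisfies $\E_{\mathcal C}\|v-\mathcal C(v)\|^2\le(1-\omega)\|v\|^2$. Here $\E_{\mathcal C}$ averages over the fresh randomness of one call.
\end{assumption}

\section{DMFL-SQ Algorithm}
\label{sec:algorithm}
Fix a horizon $T\ge1$, a stepsize $\eta>0$, thresholds $\vartheta_t\ge0$, and a starting point $\mathbf w^0$. All neighbors of client $i$ receive the same messages, so they hold a common copy $\widehat w_i^t$ of its model. The algorithm~\cite[Algorithm~1]{tf} sets $\widehat w_i^0=w_i^0$ and, for $t=0,\dots,T-1$, computes
\begin{align}
h_i^t&=(1+\rho\widehat\lambda_i^t)g_i^t+\alpha\sum_j a_{ij}(w_i^t-\widehat w_j^t),
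& w_i^{t+1}&=w_i^t-\eta h_i^t,\\
s_i^t&=w_i^{t+1}-\widehat w_i^t,
& \widehat w_i^{t+1}&=\widehat w_i^t+\mathbf 1\{\|s_i^t\|\ge\vartheta_t\}\,\mathcal C(s_i^t).
\end{align}
Our $s_i^t$ is called $s_i^{t+1}$ in~\cite{tf}. The copy error $\mathbf e^t=\mathbf w^t-\widehat{\mathbf w}^t$ satisfies
\begin{equation}\label{eq:copy}
\mathbf e^0=0,\qquad \mathbf e^t=\mathbf s^t+\eta\mathbf h^t .
\end{equation}
The mixture $\widehat\lambda^t$ maximizes a mini-batch estimate of the mixture loss. The analysis needs only the associated direction and selection gap,
\[
\mathbf V^t=\nabla\cL^{\widehat\lambda^t}(\mathbf w^t),\qquad
\varepsilon_t=\max_{\lambda\in\Lambda}\sum_i(\lambda_i-\widehat\lambda_i^t)F_i(w_i^t)\ge0 .
\]

\section{Convergence Analysis}
\label{sec:analysis}
The last two assumptions follow from their conditional versions in~\cite{tf} by taking expectations.

\begin{assumption}[Bounded Direction]\label{a:dir}
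$\E\|\mathbf V^t\|^2\le H^2$ for every $t$.
\end{assumption}

\begin{assumption}[Selection Accuracy]\label{a:sel}
$\bar\varepsilon:=\frac1T\sum_{t<T}\E\varepsilon_t\le B_\Psi/\sqrt T$.
\end{assumption}

\subsection{Weak Convexity and the Moreau Envelope}
Let $\kappa=(1+\rho)L$, fix $\mu\in(0,1/\kappa)$, and put $c=1-\kappa\mu$. By Assumptions~\ref{a:smooth} and~\ref{a:graph}, every $\cL^\lambda+\frac\kappa2\|\cdot\|^2$ is convex, and hence so is their maximum $\cL+\frac\kappa2\|\cdot\|^2$. For any finite function with this property, the minimum
\begin{equation}\label{eq:moreau}
\cL_\mu(\mathbf w)=\min_{\mathbf u}\Big\{\cL(\mathbf u)+\frac1{2\mu}\|\mathbf u-\mathbf w\|^2\Big\}
\end{equation}
is continuously differentiable in $\mathbf w$ and is attained at $\mathbf u=\mathbf w-\mu\nabla\cL_\mu(\mathbf w)$; see~\cite[Theorem~31.5]{rock} and~\cite[Eq.~(1.3)]{dd}. We write
\[
\mathbf p^t=\nabla\cL_\mu(\mathbf w^t),\qquad \Delta=\cL_\mu(\mathbf w^0)-\cL^\star .
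\]

\subsection{Technical Lemmas}
We regard a random sequence $\mathbf x=(\mathbf x^0,\dots,\mathbf x^{T-1})$ as a single vector, with
\[
\langle\mathbf x,\mathbf y\rangle_T=\frac1{nT}\sum_{t=0}^{T-1}\E\langle\mathbf x^t,\mathbf y^t\rangle,\qquad
\|\mathbf x\|_T^2=\langle\mathbf x,\mathbf x\rangle_T .
\]
The quantity bounded in~\cite[Theorem~2]{tf} is exactly $\|\mathbf p\|_T^2$. Set
\[
\beta=\alpha\dG,\qquad M^2=\frac{H^2}n+(1+\rho)^2\bar\sigma^2,\qquad \theta^2=\frac1T\sum_{t=0}^{T-1}\vartheta_t^2 .
\]
Split the update direction as $\mathbf h=\mathbf G+\mathbf b$, where $b_i^t=\alpha\sum_ja_{ij}e_j^t$ is the bias caused by the copies. Then $G_i^t=V_i^t+(1+\rho\widehat\lambda_i^t)(g_i^t-\nabla F_i(w_i^t))$, and
\begin{equation}\label{eq:basic}
\E[\mathbf G^t\mid\mathcal F_t,\widehat\lambda^t]=\mathbf V^t,\qquad
\|\mathbf G\|_T\le M,\qquad
\|\mathbf b\|_T\le\beta\|\mathbf e\|_T .
\end{equation}
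The first two relations follow from Assumptions~\ref{a:noise} and~\ref{a:dir}. The third holds because the spectral norm of a symmetric matrix is at most its largest absolute row sum.

\begin{lemma}[Copy Error]\label{lem:energy}
Under Assumptions~\ref{a:noise}--\ref{a:dir}, if $4\beta\eta\le\omega$, then
\[
\|\mathbf e\|_T^2\le\frac{16\eta^2M^2}{\omega^2}+4\theta^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:energy}.
\end{IEEEproof}

\begin{lemma}[Biased Descent, after \cite{dd,jnj}]\label{lem:descent}
Under Assumptions~\ref{a:smooth}--\ref{a:sel},
\[
\|\mathbf p\|_T^2\le\frac{\|\mathbf b\|_T^2}{c^2}
+\frac2c\Big(\frac{\Delta}{n\eta T}+\frac{\rho\bar\varepsilon}{n\mu}+\frac{\eta}{2\mu}\|\mathbf h\|_T^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:descent}.
\end{IEEEproof}

\subsection{Convergence Rate}
\begin{theorem}[Convergence with Arbitrary Thresholds]\label{thm:main}
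Under Assumptions~\ref{a:smooth}--\ref{a:sel}, if $4\beta\eta\le\omega$, then
\begin{equation}\label{eq:main}
\|\mathbf p\|_T^2\le
\frac2c\Big(\frac{\Delta}{n\eta T}+\frac{\rho\bar\varepsilon}{n\mu}+\frac{\eta M^2}{\mu}\Big)
+\frac{4\beta^2}{c}\Big(\frac1c+\frac{2\eta}\mu\Big)\Big(\frac{4\eta^2M^2}{\omega^2}+\theta^2\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
In Lemma~\ref{lem:descent}, use $\|\mathbf h\|_T^2\le2M^2+2\|\mathbf b\|_T^2$ and $\|\mathbf b\|_T^2\le\beta^2\|\mathbf e\|_T^2$, both from~\eqref{eq:basic}. Then apply Lemma~\ref{lem:energy}.
\end{IEEEproof}

To state the original theorem, we recall the constants of~\cite{tf}. The first four are fixed in the proof of Lemma~5 there:
\[
\chi_0=\frac12,\quad \chi_1=\frac{2\dG}\omega,\quad \chi_2=\dG,\quad K_{\mathcal G}=\alpha^2\dG,\quad
B_h=\frac{2H^2}n+(1+\rho)^2\bar\sigma^2 .
\]
The statement also displays the initial residual $\mathcal E^0=\frac1n\sum_{i,j}a_{ij}\|e_j^0\|^2$, which the algorithm's initialization makes zero.

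\begin{corollary}[Theorem 2 of Tharakan and Fischione]\label{cor:tf}
Let Assumptions~\ref{a:smooth}--\ref{a:sel} hold. Take $\eta=\gamma/\sqrt T$ and $\vartheta_t=\vartheta_0/\sqrt{t+1}$, where $\gamma>0$ satisfies $2\chi_1K_{\mathcal G}\gamma^2\le\chi_0\omega/2$. Then
\begin{align}
\frac1{nT}\sum_{t=0}^{T-1}\E\|\nabla\cL_\mu(\mathbf w^t)\|^2
&\le\frac{4\Delta}{nc\gamma\sqrt T}+\frac{4\rho B_\Psi}{n\mu c\sqrt T}
+\frac{4\gamma H^2}{n\mu c\sqrt T}+\frac{2\gamma(1+\rho)^2\bar\sigma^2}{\mu c\sqrt T}\nonumber\\
&\quad+\frac{8K_{\mathcal G}}{\chi_0\omega Tc}\Big(\frac1c+\frac{\gamma}{\mu\sqrt T}\Big)
\Big[\E\mathcal E^0+\chi_1B_h\gamma^2+\chi_2\vartheta_0^2(1+\log T)\Big].
\label{eq:tf}
\end{align}
In particular, the left side is $\mathcal O(T^{-1/2})+\mathcal O(T^{-1}\log T)$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\noindent\textbf{Remark on the trigger.} The coefficient of $\theta^2$ in~\eqref{eq:main} does not depend on $\omega$, whereas the triggering term in~\eqref{eq:tf} grows like $1/\omega$. In this respect DMFL-SQ behaves like SPARQ-SGD, whose rates also have a triggering term free of $\omega$~\cite{sparq}.

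\section{Conclusion}
\label{sec:conclusion}
The convergence theorem for DMFL-SQ follows from two quadratic inequalities in one norm on trajectories. One is the known Moreau-envelope estimate. The other is an energy balance, which replaces the recursive analysis of the communication error. That balance uses the optimization method only through the bound $\|\mathbf h\|_T\le M+\beta\|\mathbf e\|_T$.

\appendices
\section{Proofs for the Convergence Analysis}
Both lemmas end with the elementary implication
\begin{equation}\label{eq:quad}
x^2\le ax+r\quad\Longrightarrow\quad x^2\le a^2+2r,
\end{equation}
which holds for real numbers because $2ax\le a^2+x^2$.

\subsection{Proof of Lemma~\ref{lem:energy}}
\label{app:energy}
Write $x_+=\max\{x,0\}$. The energy that client $i$ removes in round $t$ satisfies
\begin{equation}\label{eq:removed}
\|s_i^t\|^2-\E_{\mathcal C}\|e_i^{t+1}\|^2\ge\omega\big(\|s_i^t\|^2-\vartheta_t^2\big)_+ .
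\end{equation}
Indeed, both sides vanish if the client is silent. If it transmits, then $e_i^{t+1}=s_i^t-\mathcal C(s_i^t)$ and the left side is at least $\omega\|s_i^t\|^2$.

All the norms below are finite, whatever the stepsize. If $\mathbf e^t$ is square integrable, then so are $\mathbf b^t$, $\mathbf h^t$, $\mathbf s^t$ and, by~\eqref{eq:removed}, $\mathbf e^{t+1}$.

Take expectations in~\eqref{eq:removed} and average over $i$ and $t$. Since $\mathbf e^0=0$, we obtain
\[
\|\mathbf s\|_T^2-\|\mathbf e\|_T^2\ge\omega\big(\|\mathbf s\|_T^2-\theta^2\big)_+ .
\]
In particular $\|\mathbf e\|_T\le\|\mathbf s\|_T$, so~\eqref{eq:basic} gives $\|\mathbf h\|_T\le M+\beta\|\mathbf s\|_T$. Using~\eqref{eq:copy} and $4\beta\eta\le\omega$, we get the energy balance
\begin{equation}\label{eq:balance}
\omega\big(\|\mathbf s\|_T^2-\theta^2\big)
\le\|\mathbf s\|_T^2-\|\mathbf s+\eta\mathbf h\|_T^2
\le2\eta\|\mathbf s\|_T\|\mathbf h\|_T
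\le2\eta M\|\mathbf s\|_T+\frac\omega2\|\mathbf s\|_T^2 .
\end{equation}
Thus $\|\mathbf s\|_T^2\le(4\eta M/\omega)\|\mathbf s\|_T+2\theta^2$. The lemma follows from~\eqref{eq:quad} and $\|\mathbf e\|_T\le\|\mathbf s\|_T$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:descent}}
\label{app:descent}
Fix $t$. Add $\frac1{2\mu}\|\cdot-\mathbf w^t\|^2$ to $\cL$ and to $\cL^{\widehat\lambda^t}$, and call the results $Q$ and $\widehat Q$. Both are $(c/\mu)$-strongly convex, and $\mathbf u=\mathbf w^t-\mu\mathbf p^t$ minimizes $Q$. Also $\widehat Q\le Q$, $\widehat Q(\mathbf w^t)=Q(\mathbf w^t)-\rho\varepsilon_t$, and $\nabla\widehat Q(\mathbf w^t)=\mathbf V^t$. Hence
\[
Q(\mathbf w^t)-\frac{c\mu}2\|\mathbf p^t\|^2\ge Q(\mathbf u)\ge\widehat Q(\mathbf u)
\ge Q(\mathbf w^t)-\rho\varepsilon_t-\mu\langle\mathbf p^t,\mathbf V^t\rangle+\frac{c\mu}2\|\mathbf p^t\|^2,
\]
that is,
\begin{equation}\label{eq:align}
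c\|\mathbf p^t\|^2\le\langle\mathbf p^t,\mathbf V^t\rangle+\rho\varepsilon_t/\mu .
\end{equation}
By~\eqref{eq:quad} and Assumptions~\ref{a:dir}--\ref{a:sel}, this also shows that $\mathbf p^t$ is square integrable. Using the same $\mathbf u$ in~\eqref{eq:moreau} at $\mathbf w^{t+1}$ gives
\[
\cL_\mu(\mathbf w^{t+1})\le\cL(\mathbf u)+\frac1{2\mu}\|\mu\mathbf p^t-\eta\mathbf h^t\|^2
=\cL_\mu(\mathbf w^t)-\eta\langle\mathbf p^t,\mathbf h^t\rangle+\frac{\eta^2}{2\mu}\|\mathbf h^t\|^2 .
\]
Sum over $t$, use $\cL_\mu\ge\cL^\star$, and take expectations:
\begin{equation}\label{eq:telescope}
\langle\mathbf p,\mathbf h\rangle_T\le\frac{\Delta}{n\eta T}+\frac\eta{2\mu}\|\mathbf h\|_T^2 .
\end{equation}
Since $\mathbf p^t$ is $\mathcal F_t$-measurable, \eqref{eq:basic} gives $\langle\mathbf p,\mathbf V\rangle_T=\langle\mathbf p,\mathbf G\rangle_T=\langle\mathbf p,\mathbf h-\mathbf b\rangle_T$. Average~\eqref{eq:align}, and apply~\eqref{eq:telescope} and the Cauchy--Schwarz inequality:
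\[
c\|\mathbf p\|_T^2\le\|\mathbf b\|_T\|\mathbf p\|_T+\frac{\Delta}{n\eta T}+\frac{\rho\bar\varepsilon}{n\mu}+\frac\eta{2\mu}\|\mathbf h\|_T^2 .
\]
Divide by $c$ and apply~\eqref{eq:quad}.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:tf}}
\label{app:cor}
The condition on $\gamma$ says that $4\beta\gamma\le\omega$. As $\eta\le\gamma$, Theorem~\ref{thm:main} applies. The first term of~\eqref{eq:main} is at most the first line of~\eqref{eq:tf}, summand by summand. With $\mathcal E^0=0$, the second line of~\eqref{eq:tf} equals
\[
\frac{8\beta^2}c\Big(\frac1c+\frac\eta\mu\Big)
\Big(\frac{4\eta^2B_h}{\omega^2}+\frac2\omega\cdot\frac{\vartheta_0^2(1+\log T)}{T}\Big).
\]
This is at least the second term of~\eqref{eq:main}, because $M^2\le B_h$ and $\theta^2\le\vartheta_0^2(1+\log T)/T$.
\hfill$\square$

\medskip
\noindent\textbf{Remark on inexact initial copies.} DMFL-SQ does not need this case, but~\eqref{eq:tf} remains true when $\mathbf e^0\ne0$. We may assume $\dG>0$, since otherwise $\mathbf b=0$. Let $\|\cdot\|_*$ be $\|\cdot\|_T$ with the term of client $i$ weighted by $\sum_ja_{ij}/\dG\le1$. The Cauchy--Schwarz inequality gives $\|\mathbf b\|_T\le\beta\|\mathbf e\|_*$. Put $z=\E\mathcal E^0/(\dG T)$ and $S^2=\|\mathbf s\|_*^2+z$. The weighted average of~\eqref{eq:removed} gives $S^2-\|\mathbf e\|_*^2\ge\omega(S^2-z-\theta^2)_+$. Hence $\|\mathbf e\|_*\le S$, and the balance becomes
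\[
\omega(S^2-z-\theta^2)\le z+2\eta MS+\frac\omega2S^2 .
\]
So~\eqref{eq:main} holds with $\theta^2+2z/\omega$ in place of $\theta^2$. The added term is at most $\frac{16\beta^2z}{\omega c}\big(\frac1c+\frac\eta\mu\big)$, which is exactly the $\E\mathcal E^0$ term of~\eqref{eq:tf}.

\begin{thebibliography}{99}
\bibitem{smith} V. Smith, C.-K. Chiang, M. Sanjabi, and A. Talwalkar, ``Federated multi-task learning,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{mohri} M. Mohri, G. Sivek, and A. T. Suresh, ``Agnostic federated learning,'' in \emph{Proc. ICML}, 2019.
\bibitem{tf} K. S. Tharakan and C. Fischione, ``A unified framework for fair and personalized decentralized learning under communication constraints,'' arXiv:2608.26493, 2026.
\bibitem{dd} D. Davis and D. Drusvyatskiy, ``Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions,'' arXiv:1802.02988, 2018.
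\bibitem{jnj} C. Jin, P. Netrapalli, and M. I. Jordan, ``What is local optimality in nonconvex-nonconcave minimax optimization?'' arXiv:1902.00618, 2019.
\bibitem{choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019.
\bibitem{sparq} N. Singh, D. Data, J. George, and S. Diggavi, ``SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization,'' arXiv:1910.14280, 2019.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' arXiv:1901.09847, 2019.
\bibitem{3pc} P. Richt\'arik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, ``3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation,'' arXiv:2202.00998, 2022.
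\bibitem{bai} H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang, ``Communication-efficient agnostic federated learning via faster convergence and compression,'' arXiv:2609.36610, 2026.
\bibitem{zhang} S. Zhang, N. Xiao, and X. Liu, ``Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization,'' arXiv:2607.01755, 2026.
\bibitem{willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, 1972.
\bibitem{zames} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~11, 1966.
\bibitem{lessard} L. Lessard, ``The analysis of optimization algorithms: A dissipativity approach,'' \emph{IEEE Control Syst. Mag.}, vol.~42, 2022.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
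\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}
\end{document}
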